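# Exponential consistency and minimax rates of the MLE for partially observed diffusions with small noise and continuous coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the MLE for a diffusion observed in white noise, as both noise intensities tend to zero. The parameter ranges over an arbitrary compact metric space, and the coefficients are only bounded and continuous. With no differentiability and no entropy condition, we show that the MLE exists and satisfies upper and lower large deviations bounds. It is exponentially consistent if and only if the limiting deterministic system is identifiable. The proof rests on a Lipschitz estimate for the normalized log-likelihood in the supremum norm of the coefficients, uniform in the noise intensity. Over Hölder balls of any order $\beta>1/2$, in any state dimension, the unpenalized MLE attains the minimax rate for the limiting contrast.

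**Key words:** Maximum likelihood, nonlinear filtering, large deviations, nonparametric estimation.

**Subject classifications:** 62M05, 62G20, 93E11, 60F10

## 1 Introduction

This paper shows that, for a partially observed diffusion with small noise, the maximum likelihood estimator (MLE) is exponentially consistent over every identifiable compact family of uniformly bounded continuous coefficients.

James and Le Gland [8, Theorem 4.1] proved consistency in probability for a compact subset of $\mathbf R^p$, a $C_b^1$ drift and a $C_b^2$ observation function. Asymptotic normality in smooth finite-dimensional models has been studied by Kutoyants [9, Chapter 6], Le Gland and Wang [11], and Kutoyants and Zhou [10]. Large deviations for the filter go back to Hijab [6] and James and Baras [7]. The closest result is that of Reddy, Budhiraja and Apte [15], who prove a large deviations principle for Laplace functionals of the filter. They treat one fixed model with a Lipschitz drift and a $C^2$ observation function. They also allow unbounded coefficients and state-dependent noise, which we do not.

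For infinite-dimensional parameters, the general theory of the MLE relies on entropy conditions; see Birgé and Massart [1] and van de Geer [17]. The usual entropy integral of a $\beta$-Hölder ball in $m$ variables converges only when $\beta>m/2$.

Our starting point is that the state noise, although it vanishes in the limit, regularizes the likelihood. We show that a single random variable, of size $e^{O(1/\varepsilon)}$, dominates the likelihoods of all measurable coefficients with a given bound. The proof uses the multiple integral expansion of the filter (Ocone [14]). Separating observations from coefficients in this expansion is an idea of Lototsky, Mikulevicius and Rozovskii [12], and Crisan, Litterer and Lyons [4] combine the expansion with semigroup bounds for smooth coefficients. A convexity argument then turns domination into a Lipschitz estimate.

From this estimate we obtain our main result, Theorem 4.1. It removes the smoothness and finite-dimensionality assumptions of [8], and the limiting differential equation need not have a unique solution. It replaces convergence in probability by exponential bounds with variational exponents. It also shows that the MLE is exponentially consistent whenever any estimator is.

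As an application, we estimate both coefficients nonparametrically over Hölder balls. For $\beta>1/2$ the MLE attains the minimax rate $\varepsilon^{2\beta/(2\beta+1)}$, whatever the dimension. For $\beta\le1/2$ we obtain a dimension-free rate, which does not match our lower bound.

## 2 Maximum Likelihood Estimation

Let $(\Theta,\operatorname{dist})$ be a compact metric space and let $0<\varepsilon\le1$. Under $P_{\theta,\varepsilon}$ the canonical process $(X,Y)$ on $C([0,T];\mathbf R^{m+d})$ satisfies

$$dX_t=b_\theta(X_t)\,dt+dW_t,\qquad X_0\sim\mu_\theta(dx)=N_\theta^{-1}e^{-S_\theta(x)/\varepsilon}dx,$$

$$dY_t=h_\theta(X_t)\,dt+dV_t,\qquad Y_0=0 .$$

Here $W$ and $V$ are Wiener processes with covariances $\varepsilon I_m$ and $\varepsilon I_d$, and $X_0,W,V$ are independent. We observe $\mathcal Y_T=\sigma(Y_t,\ t\le T)$. Our hypotheses are the following.

**(H1)** The function $c_\theta(x)=(b_\theta(x),h_\theta(x))$ is continuous in $(\theta,x)$, and $|c_\theta(x)|\le K$ for some $K\ge1$.

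**(H2)** The function $S_\theta(x)$ is continuous in $(\theta,x)$, $\min_xS_\theta(x)=0$, and $S_\theta(x)\ge a_1|x|-a_2$ for some $a_1,a_2>0$.

Both follow from the hypotheses of [8]. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,T]$, and $\|\cdot\|_\infty$ for the supremum norm. Let $\mathcal H$ be the space of absolutely continuous $y:[0,T]\to\mathbf R^d$ with $y_0=0$ and $\|\dot y\|<\infty$.

We define the likelihood for any initial law $\mu$ and any bounded Borel $c=(b,h)$. Let $P^\dagger_\mu$ be the law of $(X,Y)$ when $c=0$, and let $Q_\varepsilon$ be the corresponding law of $Y$. Put

$$Z(c)=\exp\frac1\varepsilon\Big\{\int_0^Tb^*(X_t)\,dX_t+\int_0^Th^*(X_t)\,dY_t-\tfrac12\|c(X)\|^2\Big\}.$$

By Girsanov's theorem, $P_{\mu,c}=Z(c)P_\mu^\dagger$ is the unique law solving the equations with data $(\mu,c)$. The density of the law of $Y$ with respect to $Q_\varepsilon$, and the normalized negative log-likelihood, are

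$$L(\mu,c)=\mathbf E^\dagger_\mu(Z(c)\mid\mathcal Y_T),\qquad \ell^\varepsilon(\mu,c)=-\varepsilon\log L(\mu,c).$$

These laws of $Y$ are all equivalent, so "a.s." is unambiguous. When $(\mu,c)=(\mu_\theta,c_\theta)$ we write $L(\theta)$ and $\ell^\varepsilon(\theta)$. Proofs of the next two lemmas are given in the Appendix.

**Lemma 2.1** *There are a constant $C_0=C_0(K,T,m,d)$ and $\mathcal Y_T$-measurable random variables $\Lambda^\varepsilon\ge1$ such that, for every $\mu$ and all Borel $c,c'$ bounded by $K$:*

*(i) $P_{\mu,c}(\Lambda^\varepsilon>C_0+t)\le e^{-t/\varepsilon}$ for all $t\ge0$;*

*(ii) $|\ell^\varepsilon(\mu,c)|\le\Lambda^\varepsilon$ and $\mathbf E_\mu^\dagger(Z(c)^2\mid\mathcal Y_T)\le e^{\Lambda^\varepsilon/\varepsilon}$ a.s.;*

*(iii) $|\ell^\varepsilon(\mu,c)-\ell^\varepsilon(\mu,c')|\le\Lambda^\varepsilon\|c-c'\|_\infty$ a.s.*

**Lemma 2.2** *The field $\ell^\varepsilon(\theta)$ has a version that is continuous on $\Theta$. For all $\lambda,\delta>0$ there is $\gamma>0$, independent of $\varepsilon$, such that on $\{\Lambda^\varepsilon\le\lambda\}$*

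$$\operatorname{dist}(\theta,\theta')<\gamma\quad\Longrightarrow\quad|\ell^\varepsilon(\theta)-\ell^\varepsilon(\theta')|\le\delta .$$

We always use this version. An MLE is any measurable selection

$$\hat\theta^\varepsilon\in\operatorname*{argmin}_{\theta\in\Theta}\ell^\varepsilon(\theta).$$

One exists because $\Theta$ is compact and $\ell^\varepsilon$ is continuous.

We shall also use Clark's pathwise formula; see [3]. For a continuous semimartingale $G$ and a fixed continuous path $z$ with $z_0=0$, set

$$\int G^*dz=G_T^*z_T-\int_0^Tz_t^*\,dG_t .$$

This equals $\langle G,\dot z\rangle$ when $z\in\mathcal H$. If $b$ is bounded and Lipschitz and $h\in C_b^2$, then integration by parts and Fubini's theorem give, for almost every path $Y$,

$$L(\mu,c)=\mathbf E^X\exp\frac1\varepsilon\Big\{\int h^*(X)\,dY-\tfrac12\|h(X)\|^2\Big\}.\tag{2.1}$$

Here $Y$ is held fixed, and $\mathbf E^X$ integrates over a solution of the state equation with data $(\mu,b)$.

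**Remark 2.3** Lemma 2.2 fails without state noise. Take $X_t=t$, $\Theta=\{0\}\cup\{1/n:n\ge2\}$, $h_0=0$ and $h_{1/n}(x)=(\log n)^{-1/4}\sin(2\pi nx/T)$. Then (H1) holds. Under $\theta=0$, the integrals $\int h_{1/n}\,dY$ are independent centered Gaussian variables with variances $\varepsilon T/(2\sqrt{\log n})$. By the Borel–Cantelli lemma the likelihood is a.s. unbounded, so no MLE exists.

## 3 Deterministic Parameter Estimation

When $\varepsilon=0$ the model becomes

$$\dot x_t=b_\theta(x_t),\quad S_\theta(x_0)=0,\qquad \dot y_t=h_\theta(x_t),\quad y_0=0.\tag{3.1}$$

Solutions exist by Peano's theorem, but need not be unique. Let $\mathcal O_\theta\subset\mathcal H$ be the set of all outputs $y$ of (3.1), and let

$$M_\alpha=\{\theta\in\Theta:\mathcal O_\theta\cap\mathcal O_\alpha\ne\emptyset\}.$$

**Definition 3.1** *The deterministic model is* identifiable *if $M_\alpha=\{\alpha\}$ for every $\alpha\in\Theta$.*

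As in [8], we use the energy functional of Mortensen [13]:

$$J_\theta(\xi,y)=S_\theta(\xi_0)+\tfrac12\|\dot\xi-b_\theta(\xi)\|^2+\tfrac12\|\dot y-h_\theta(\xi)\|^2 .$$

It is $+\infty$ unless $\xi$ is absolutely continuous and $y\in\mathcal H$. For $y\in\mathcal H$ put

$$I_\theta(y)=\inf_\xi J_\theta(\xi,y),\qquad M(y)=\operatorname*{argmin}_{\theta\in\Theta}I_\theta(y).$$

Thus $M(y)$ is the set of deterministic estimates based on $y$. Under the hypotheses of [8], $\mathcal O_\alpha$ is a single path $y^\alpha$. The contrast used there is $I_\theta(y^\alpha)-\frac12\|\dot y^\alpha\|^2$, and both $M_\alpha$ and identifiability have the same meaning as here.

For $F\subset\Theta$ define the exponents

$$R_\alpha(F)=\inf\{I_\alpha(y):y\in\mathcal H,\ M(y)\cap F\neq\emptyset\},$$

$$R^\circ_\alpha(F)=\inf\{I_\alpha(y):y\in\mathcal H,\ M(y)\subset F\}.$$

**Theorem 3.2** *If $F$ is closed, then $R_\alpha(F)>0$ if and only if $F\cap M_\alpha=\emptyset$.*

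The proof needs a compactness lemma, which also shows that $M(y)$ is nonempty.

**Lemma 3.3** *(i) For each $a<\infty$, the set $\{(\theta,\xi,y):J_\theta(\xi,y)\le a\}$ is compact, with the uniform topology on paths.*

*(ii) For $y\in\mathcal H$, the infimum defining $I_\theta(y)$ is attained, the map $\theta\mapsto I_\theta(y)$ is continuous, and $I_\theta(y)=0$ exactly when $y\in\mathcal O_\theta$.*

PROOF. Take a sequence $(\theta_n,\xi^n,y^n)$ in the set. By (H1) and (H2), $|\xi_0^n|$, $\|\dot\xi^n\|$ and $\|\dot y^n\|$ are bounded. Along a subsequence, $\theta_n\to\theta$ and $(\xi^n,y^n)\to(\xi,y)$ uniformly, and the derivatives converge weakly in $L^2$. Then $c_{\theta_n}(\xi^n)\to c_\theta(\xi)$ uniformly. Weak lower semicontinuity of the norm gives $J_\theta(\xi,y)\le a$, which proves (i).

It follows that the infimum is attained and that $\theta\mapsto I_\theta(y)$ is lower semicontinuous. This map is also upper semicontinuous, being an infimum of continuous functions. Finally, $J_\theta(\xi,y)=0$ means that $(\xi,y)$ solves (3.1). □

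PROOF OF THEOREM 3.2. If $\theta\in F\cap M_\alpha$, take $y\in\mathcal O_\theta\cap\mathcal O_\alpha$. Then $\theta\in M(y)$ and $I_\alpha(y)=0$, so $R_\alpha(F)=0$.

Conversely, suppose that $R_\alpha(F)=0$. There are $y^n$ and $\theta_n\in F\cap M(y^n)$ with $I_{\theta_n}(y^n)\le I_\alpha(y^n)\to0$. By Lemma 3.3, a subsequence of $(\theta_n,y^n)$ converges to some $(\theta,y)$ with $I_\theta(y)=I_\alpha(y)=0$. Hence $\theta\in F\cap M_\alpha$. □

## 4 Consistency Result for MLE

**Theorem 4.1** *Assume (H1) and (H2), and let $\hat\theta^\varepsilon$ be any MLE.*

*(i) For every $\alpha\in\Theta$, every closed $F\subset\Theta$ and every open $U\subset\Theta$,*

$$\limsup_{\varepsilon\downarrow0}\varepsilon\log P_{\alpha,\varepsilon}(\hat\theta^\varepsilon\in F)\le-R_\alpha(F),\qquad \liminf_{\varepsilon\downarrow0}\varepsilon\log P_{\alpha,\varepsilon}(\hat\theta^\varepsilon\in U)\ge-R_\alpha^\circ(U).$$

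*(ii) For every $\alpha\in\Theta$ and $\delta>0$,*

$$\limsup_{\varepsilon\downarrow0}\varepsilon\log P_{\alpha,\varepsilon}\big(\operatorname{dist}(\hat\theta^\varepsilon,M_\alpha)\ge\delta\big)<0 .$$

*(iii) The following are equivalent.*

- *(a) The deterministic model is identifiable.*
- *(b) For every $\delta>0$, $\ \limsup_{\varepsilon\downarrow0}\varepsilon\log\sup_{\alpha}P_{\alpha,\varepsilon}(\operatorname{dist}(\hat\theta^\varepsilon,\alpha)\ge\delta)<0$.*
- *(c) Some family of estimators $\tilde\theta^\varepsilon$ satisfies $\limsup_{\varepsilon\downarrow0}\varepsilon\log P_{\alpha,\varepsilon}(\operatorname{dist}(\tilde\theta^\varepsilon,\alpha)\ge\delta)<0$ for every $\alpha$ and every $\delta>0$.*

The theorem follows from a uniform description of the likelihood near an arbitrary path of $\mathcal H$. Write

$$A^\varepsilon(y,\gamma,\lambda)=\{\|Y-y\|_\infty<\gamma,\ \Lambda^\varepsilon\le\lambda\}.$$

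**Lemma 4.2** *Let $y\in\mathcal H$ and $\lambda,\delta>0$. There are $\gamma,\varepsilon_0>0$ such that for $\varepsilon\le\varepsilon_0$, a.s. on $A^\varepsilon(y,\gamma,\lambda)$,*

$$\sup_{\theta\in\Theta}\big|\ell^\varepsilon(\theta)-I_\theta(y)+\tfrac12\|\dot y\|^2\big|\le\delta .$$

We first deduce the theorem, and then prove the lemma. We use Schilder's theorem [5, Theorem 5.2.3]: the laws $Q_\varepsilon$ satisfy the large deviations principle with good rate function $\frac12\|\dot y\|^2$ on $\mathcal H$, and $+\infty$ elsewhere.

PROOF OF THEOREM 4.1. *Upper bound.* We may assume that $F\ne\emptyset$ and $R_\alpha(F)>0$. Fix $0<a<R_\alpha(F)$ and set $\lambda=C_0+a$. The set $\mathcal K=\{y\in\mathcal H:\frac12\|\dot y\|^2\le a+\lambda\}$ is compact. To each $y\in\mathcal K$ we attach a radius $\gamma_y$ and the event $A_y=A^\varepsilon(y,\gamma_y,\lambda)$, as follows.

If $M(y)\cap F=\emptyset$, apply Lemma 4.2 with

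$$3\delta=\min_{\theta\in F}I_\theta(y)-\min_{\theta\in\Theta}I_\theta(y)>0 .$$

For small $\varepsilon$ we get $\min_F\ell^\varepsilon\ge\min_\Theta\ell^\varepsilon+\delta$ a.s. on $A_y$, so $\hat\theta^\varepsilon\notin F$ there.

Otherwise $I_\alpha(y)>a$, and we apply Lemma 4.2 with $2\delta=I_\alpha(y)-a$. By Schilder's theorem and lower semicontinuity, we can decrease $\gamma_y$ so that $\limsup\varepsilon\log Q_\varepsilon(A_y)\le-\frac12\|\dot y\|^2+\delta$. Since $L(\alpha)=e^{-\ell^\varepsilon(\alpha)/\varepsilon}$,

$$\limsup\varepsilon\log P_{\alpha,\varepsilon}(A_y)\le-I_\alpha(y)+2\delta=-a .$$

Finitely many of the open balls with center $y$ and radius $\gamma_y$ cover $\mathcal K$. Let $O$ be their union. By Lemma 2.1,

$$P_{\alpha,\varepsilon}(Y\notin O\ \text{ or }\ \Lambda^\varepsilon>\lambda)\le e^{\lambda/\varepsilon}Q_\varepsilon(O^c)+e^{-a/\varepsilon}.$$

By Schilder's theorem the right side is at most $e^{-(a+o(1))/\varepsilon}$. Adding these finitely many bounds and letting $a\uparrow R_\alpha(F)$ proves the upper bound. Part (ii) then follows from Theorem 3.2.

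*Lower bound.* Let $y\in\mathcal H$ and $\lambda>C_0+\frac12\|\dot y\|^2$. Schilder's theorem and Lemma 2.1(i) with $c=0$ give, for every $\gamma>0$,

$$\liminf\varepsilon\log Q_\varepsilon(A^\varepsilon(y,\gamma,\lambda))\ge-\tfrac12\|\dot y\|^2.\tag{4.1}$$

Suppose that $M(y)\subset U$, and take $\delta>0$ with $2\delta<\inf_{\theta\notin U}I_\theta(y)-\min_\theta I_\theta(y)$. On the event given by Lemma 4.2 we have $\hat\theta^\varepsilon\in U$ and $\varepsilon\log L(\alpha)\ge\frac12\|\dot y\|^2-I_\alpha(y)-\delta$. By (4.1),

$$\liminf\varepsilon\log P_{\alpha,\varepsilon}(\hat\theta^\varepsilon\in U)\ge-I_\alpha(y)-\delta .$$

Let $\delta\downarrow0$ and optimize over $y$.

*(a) implies (b).* Fix $\delta$ and $\alpha$. By (ii) there is $a>0$ with $P_{\alpha,\varepsilon}(\operatorname{dist}(\hat\theta^\varepsilon,\alpha)\ge\delta/2)\le e^{-2a/\varepsilon}$ for small $\varepsilon$. By Lemma 2.2 there is a ball about $\alpha$, of radius less than $\delta/2$ and independent of $\varepsilon$, whose points $\alpha'$ satisfy $L(\alpha')\le e^{a/\varepsilon}L(\alpha)$ on $\{\Lambda^\varepsilon\le C_0+a\}$. For all these points,

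$$P_{\alpha',\varepsilon}(\operatorname{dist}(\hat\theta^\varepsilon,\alpha')\ge\delta)\le2e^{-a/\varepsilon}.$$

A finite cover of $\Theta$ gives (b). Clearly (b) implies (c).

*(c) implies (a).* Suppose that $y\in\mathcal O_\alpha\cap\mathcal O_\theta$ with $\operatorname{dist}(\alpha,\theta)=2\delta>0$. Any estimator is at distance at least $\delta$ from $\alpha$ or from $\theta$. The sum of its two error probabilities is therefore at least $\int\min(L(\alpha),L(\theta))\,dQ_\varepsilon$. Since $I_\alpha(y)=I_\theta(y)=0$, Lemma 4.2 and (4.1) show that this integral is at least $e^{-o(1)/\varepsilon}$. This contradicts (c). □

PROOF OF LEMMA 4.2. First fix one $\theta$, and suppose that $c=c_\theta$ is $C_b^2$. Let $0<\gamma\le1$ and fix a path $Y=y+z$ with $\|z\|_\infty<\gamma$. Put

$$\Psi=\langle h(X),\dot y\rangle-\tfrac12\|h(X)\|^2,\qquad D=\int h^*(X)\,dz,\qquad \chi(q)=\varepsilon\log\mathbf E^Xe^{(\Psi+qD)/\varepsilon}.$$

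By (2.1), $\chi(1)=-\ell^\varepsilon(\theta)$ for almost every such $Y$. Below, $C$ is independent of $\varepsilon$, $\gamma$ and $z$.

We have $|\Psi|\le C$. By Itô's formula, $D/\gamma$ is the sum of a variable bounded by $C$ and a stochastic integral with quadratic variation at most $C\varepsilon$. Hence $\chi(\pm1/\gamma)-\chi(0)\le C$. Convexity of $\chi$ gives $\chi(\pm1)-\chi(0)\le C\gamma$, and also $\chi(1)-\chi(0)\ge\chi(0)-\chi(-1)$. Therefore

$$|\chi(1)-\chi(0)|\le C\gamma .$$

By (H2) and Laplace's method, $X_0$ satisfies the large deviations principle with good rate function $S_\theta$. The path $X$ is a continuous function of the independent pair $(X_0,W)$. By contraction its rate function is $S_\theta(\xi_0)+\frac12\|\dot\xi-b(\xi)\|^2$. As $\Psi$ is a bounded continuous function of $X$, Varadhan's lemma [5, Theorem 4.3.1] gives

$$\chi(0)\longrightarrow\tfrac12\|\dot y\|^2-I_\theta(y).$$

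Since $\chi(0)$ does not depend on $z$, the assertion holds at this $\theta$. It therefore holds on any finite set of parameters with $C_b^2$ coefficients.

In the general case, let $\varphi$ be a smooth probability density with compact support. Enlarge the parameter space to $\Theta\times[0,1]$ by setting

$$c_{\theta,\eta}(x)=\int c_\theta(x+\eta u)\varphi(u)\,du,\qquad S_{\theta,\eta}=S_\theta .\tag{4.2}$$

This model satisfies (H1) and (H2) with the same $K$, so it has the same $\Lambda^\varepsilon$. The points with $\eta>0$ are dense and have $C_b^2$ coefficients. By Lemmas 2.2 and 3.3, finitely many of these points form a net with the following property on $\{\Lambda^\varepsilon\le\lambda\}$: moving any parameter to its nearest net point changes each of $\ell^\varepsilon$ and $I_\cdot(y)$ by at most $\delta/3$. The net does not depend on $\varepsilon$. Apply the first part of the proof to the net, with $\delta/3$. □

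**Remark 4.3** The two exponents in (i) differ only through paths for which $M(y)$ has several points. The exponent $R_\alpha$ is always exact for approximate maximizers of the likelihood. Indeed, for closed nonempty $F$, both the upper and the lower limit as $\varepsilon\downarrow0$ of

$$\varepsilon\log P_{\alpha,\varepsilon}\big(\min_F\ell^\varepsilon\le\min_\Theta\ell^\varepsilon+\eta\big)$$

tend to $-R_\alpha(F)$ as $\eta\downarrow0$. The proof of the upper bound applies once $\eta$ is smaller than the finitely many $\delta$ used there. For the lower bound, take any $y$ with $M(y)\cap F\ne\emptyset$, and use (4.1) and Lemma 4.2 with $\delta\le\eta/2$.

## 5 Nonparametric Estimation

We now let the coefficients themselves be the unknown parameter. For $\beta=k+\sigma$, with $k\ge0$ an integer and $0<\sigma\le1$, let $|f|_\beta$ be the largest of the supremum norms of the derivatives of order at most $k$ and the $\sigma$-Hölder constants of those of order $k$.

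Fix $\beta>0$ and $K_1\ge1$, and put $\nu=\min(\beta,1)$. Let $\Theta_\beta$ be the set of triples $\theta=(\bar x,b,h)$ with

$$|\bar x|\le K_1,\qquad|b|_{\max(1,\beta-1)}\le K_1,\qquad|h|_\beta\le K_1,$$

and let $S_\theta(x)=\frac12|x-\bar x|^2$. This set is compact and metrizable under locally uniform convergence, and (H1), (H2) hold with $K=2K_1$. System (3.1) has a unique solution $(x^\theta,y^\theta)$. In this section, constants depend only on $\beta,K_1,T,m,d$.

The model is not identifiable, so we measure the error by the contrast $I_\theta(y^\alpha)$, which vanishes exactly on $M_\alpha$. It satisfies

$$C^{-1}\|\dot y^\theta-\dot y^\alpha\|^{2/\nu}\le I_\theta(y^\alpha)\le\tfrac12\|\dot y^\theta-\dot y^\alpha\|^2\le C.\tag{5.1}$$

For the upper bound take $\xi=x^\theta$. For the lower bound, Gronwall's lemma shows that a minimizer $\xi$ satisfies

$$\|\xi-x^\theta\|_{H^1}^2\le CI_\theta(y^\alpha),\qquad\|h_\theta(\xi)-\dot y^\alpha\|^2\le2I_\theta(y^\alpha),\tag{5.2}$$

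and $h_\theta$ is $\nu$-Hölder. So for $\beta\ge1$ the contrast is equivalent to the squared $L^2$ error of the output signal. Define

$$r_\varepsilon=\begin{cases}\varepsilon^{2\beta/(2\beta+1)}&\text{if }\beta>1/2,\\ \varepsilon^{1/2}\log(1/\varepsilon)&\text{if }\beta=1/2,\\ \varepsilon^\beta&\text{if }\beta<1/2.\end{cases}$$

**Theorem 5.1** *Let $\hat\theta^\varepsilon$ be an MLE over a closed set $\Theta\subset\Theta_\beta$. For all $\alpha\in\Theta$, $\varepsilon\le1/2$ and $t\ge0$,*

$$P_{\alpha,\varepsilon}\big(I_{\hat\theta^\varepsilon}(y^\alpha)>C(r_\varepsilon+t^\nu)\big)\le Ce^{-t/\varepsilon}.$$

*In particular, $\mathbf E_{\alpha,\varepsilon}I_{\hat\theta^\varepsilon}(y^\alpha)\le Cr_\varepsilon$.*

PROOF. By (5.1) we may assume $t\le1$. Put $s=\varepsilon^{\beta/(2\beta+1)}$ and $v=(r_\varepsilon+t^\nu)^{1/2}\le C$. Let $j_0\le j_1$ be the least integers with $2^{j_0}\ge\varepsilon^{-1/(2\beta+1)}$ and $2^{j_1}\ge1/\varepsilon$. All sums over $j$ run over $j_0\le j<j_1$. In each of the three cases defining $r_\varepsilon$,

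$$2^{-j_0\beta}\le s,\qquad\varepsilon2^{j_0}\le2s^2,\qquad s^2+\varepsilon^\nu+\varepsilon j_1+\sqrt\varepsilon\sum_j2^{j(1/2-\beta)}\le Cr_\varepsilon.\tag{5.3}$$

*Step 1: approximations.* Divide $[0,T]$ into $2^j$ equal cells. Let $O_j(f)$ be the $L^2$ norm of the step function whose value on each cell is the oscillation of $f$ there. Let $\mathcal P_j$ be the space of vector functions that are polynomials of degree less than $\beta$ on each cell, and let $\Pi_j$ be the orthogonal projection onto it.

For a continuous $z$ with $z_0=0$, define $w_j(z)\in\mathcal P_j$ by the Stieltjes integrals $\langle w_j(z),\phi\rangle=\int\phi^*dz$, $\phi\in\mathcal P_j$. Let $z^j=\int_0^\cdot w_j(z)$. Then $w_j(z)=\Pi_jw_{j+1}(z)$, and $z^j=z$ at the endpoints of the cells. By integration by parts, each coefficient of $w_j(z)$ in the orthonormal Legendre basis of a cell is at most $C2^{j/2}$ times the oscillation of $z$ there. Hence

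$$\|w_j(z)\|\le C2^jO_j(z),\qquad\|z-z^j\|\le CO_j(z).\tag{5.4}$$

Let $X$ solve the state equation for $\theta$, and set $\Delta=X-x^\theta$. Lemma A.2 provides $\rho\ge0$ with $\mathbf Ee^{\rho^2/\varepsilon}\le C$. With Gronwall's lemma it gives, for all $j\ge0$,

$$\|\Delta\|_\infty\le C(\sqrt\varepsilon+\rho),\qquad O_j(W)+O_j(\Delta)\le C2^{-j}\big(\sqrt{\varepsilon2^j}+\rho\big).\tag{5.5}$$

Finally, let $\tilde h_\theta$ be the mollification (4.2) of $h_\theta$ with $\eta=\varepsilon$. Then $|\tilde h_\theta|_\beta\le K_1$ and

$$\|\tilde h_\theta-h_\theta\|_\infty+\varepsilon\|D\tilde h_\theta\|_\infty+\varepsilon^2\|D^2\tilde h_\theta\|_\infty\le C\varepsilon^\nu.\tag{5.6}$$

*Step 2: the observations.* Put

$$g=\tilde h_\alpha(x^\alpha),\qquad z=Y-\int_0^\cdot g,\qquad L_0=\exp\frac1\varepsilon\Big\{\int g^*dY-\tfrac12\|g\|^2\Big\},$$

and write $w_j=w_j(z)$. We claim that, with $P_{\alpha,\varepsilon}$-probability at least $1-Ce^{-t/\varepsilon}$,

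$$\begin{gathered}\Lambda^\varepsilon\le C_0+1,\qquad L(\alpha)\ge e^{-t/\varepsilon}L_0,\\ \|w_j\|\le C\big(\sqrt{\varepsilon2^j}+v\big)\ \text{ for all }j,\qquad\|z-z^{j_1}\|\le C\varepsilon.\end{gathered}\tag{5.7}$$

The first bound follows from Lemma 2.1(i). The second fails with probability at most $e^{-t/\varepsilon}\int L_0\,dQ_\varepsilon=e^{-t/\varepsilon}$.

For the other two, apply Lemma A.2 to the true $X_0$ and $(W,V)$. The resulting $\rho$ satisfies $\rho^2\le t$ outside a set of probability at most $Ce^{-t/\varepsilon}$. In that case (5.5) and (5.6) give $\|h_\alpha(X)-g\|_\infty\le Cv$. Since $z=V+\int_0^\cdot(h_\alpha(X)-g)$, both bounds follow from (5.4) and the bound on $O_j(V)$.

*Step 3: a pathwise inequality.* Fix an observation satisfying (5.7), and fix $\theta\in\Theta$. From now on $X,W,\Delta,\rho$ refer to the integration variable in (2.1) for $\theta$. Put $G=\tilde h_\theta(X)-g$ and $e_j=\|G-\Pi_jG\|$. We show that

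$$\sum_je_j\|w_{j+1}\|\le Cv(v+\rho).\tag{5.8}$$

Suppose first that $\beta\le1$. For $j\le j_1$, (5.5) gives $O_j(X)\le C2^{-j}(1+\rho)$. By Hölder continuity and Jensen's inequality,

$$e_j\le O_j(G)\le C2^{-j\beta}(1+\rho).$$

By (5.3) and (5.7), the sum in (5.8) is at most $C(1+\rho)(r_\varepsilon+sv)\le Cv(v+\rho)$.

Now suppose that $\beta>1$. Write $G=(\tilde h_\theta(x^\theta)-g)+N$, where $N=\tilde h_\theta(x^\theta+\Delta)-\tilde h_\theta(x^\theta)$. By (3.1) and the chain rule, the first term has $|\cdot|_\beta$-norm at most $C$ on $[0,T]$. It therefore lies within $C2^{-j\beta}$ of $\mathcal P_j$. For the second term,

$$N_\tau-N_{\tau'}=\tilde h_\theta(x^\theta_\tau+\Delta_\tau)-\tilde h_\theta(x^\theta_\tau+\Delta_{\tau'})+\int_{\tau'}^\tau\big[D\tilde h_\theta(x_u^\theta+\Delta_{\tau'})-D\tilde h_\theta(x^\theta_u)\big]\dot x_u^\theta\,du .$$

Hence $O_j(N)\le CO_j(\Delta)+C2^{-j}\|\Delta\|_\infty^{\min(\beta-1,1)}$. For every $a\ge0$ we have $2^{-j_0}a^{\min(\beta-1,1)}\le s+a$. This is clear for $\beta\ge2$, and for $\beta<2$ it follows by separating the cases $a\le2^{-j_0}$ and $a>2^{-j_0}$. With (5.5) we obtain, for $j\ge j_0$,

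$$e_j\le C2^{j_0-j}(s+\rho)+C\sqrt{\varepsilon2^{-j}} .$$

The sum in (5.8) is thus at most $C(s+\rho)(s+v)+C\varepsilon j_1+C\sqrt\varepsilon\,v$. This proves (5.8).

The difference $w_{j+1}-w_j$ is orthogonal to $\mathcal P_j$ and has norm at most $\|w_{j+1}\|$. Hence $\langle G,w_{j_1}\rangle\le\|G\|\,\|w_{j_0}\|+\sum_je_j\|w_{j+1}\|$. Since $\|w_{j_0}\|\le Cv$, Young's inequality gives

$$\langle G,w_{j_1}\rangle-\tfrac12\|G\|^2\le Cv^2+\tfrac14\rho^2-\tfrac14\|G\|^2.\tag{5.9}$$

*Step 4: comparison with the contrast.* The path $\xi=X-W+W^{j_0}$ satisfies $\xi_0=X_0$ and $\dot\xi=b_\theta(X)+w_{j_0}(W)$. By (5.3)–(5.5),

$$\|w_{j_0}(W)\|\le C(s+\rho),\qquad\|X-\xi\|\le C2^{-j_0}(s+\rho).$$

Consequently $\|h_\theta(X)-h_\theta(\xi)\|\le C\|X-\xi\|^\nu\le C(s+\rho)$, where for $\beta<1$ we use $2^{-j_0\beta}\le s$. Inserting $\xi$ into $J_\theta(\cdot,y^\alpha)$ and using (5.6), we find a constant $C_1$ such that

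$$I_\theta(y^\alpha)\le C_1\big(\|G\|^2+\rho^2+v^2\big).\tag{5.10}$$

*Step 5: integration over $X$.* Let $\tilde L=L(\mu_\theta,(b_\theta,\tilde h_\theta))$. Since $z^{j_1}_T=z_T$, formula (2.1) gives

$$\frac{\tilde L}{L_0}=\mathbf E^X\exp\frac1\varepsilon\Big\{\langle G,w_{j_1}\rangle-\tfrac12\|G\|^2+D\Big\},\qquad D=-\int_0^T(z-z^{j_1})^*\,dG .$$

By Itô's formula and (5.6), the coefficients of $dt$ and $dW$ in $dG$ are bounded by $C\varepsilon^{\nu-1}$. By (5.7), $D$ is then the sum of a variable bounded by $C\varepsilon^\nu$ and a stochastic integral with quadratic variation at most $C\varepsilon^{1+2\nu}$. So $\varepsilon\log\mathbf E^Xe^{2D/\varepsilon}\le C\varepsilon^\nu$.

By (5.9) and (5.10), the rest of the expression in braces is at most $Cv^2+\frac12\rho^2-I_\theta(y^\alpha)/(4C_1)$. We apply the Cauchy–Schwarz inequality and $\mathbf E^Xe^{\rho^2/\varepsilon}\le C$. Lemma 2.1(iii) also gives $|\varepsilon\log(L(\theta)/\tilde L)|\le C\varepsilon^\nu$. Altogether,

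$$\varepsilon\log\frac{L(\theta)}{L_0}\le Cv^2-\frac{I_\theta(y^\alpha)}{4C_1}.$$

For each $\theta$ this holds a.s. on (5.7). Both sides are continuous in $\theta$, so a.s. on (5.7) it holds for all $\theta$ at once. At $\theta=\hat\theta^\varepsilon$ the left side is at least $-t$, because $L(\hat\theta^\varepsilon)\ge L(\alpha)$. Thus $I_{\hat\theta^\varepsilon}(y^\alpha)\le Cv^2$, which is the tail bound. Integrating it bounds the expectation by $C(r_\varepsilon+\varepsilon^\nu)\le Cr_\varepsilon$. □

The next result shows that the rate cannot be improved when $\beta>1/2$. Its proof is a list version of Fano's method.

**Theorem 5.2** *For every $\beta>0$, all small $\varepsilon$ and every estimator $\tilde\theta$ with values in $\Theta_\beta$,*

$$\sup_{\alpha\in\Theta_\beta}\mathbf E_{\alpha,\varepsilon}I_{\tilde\theta}(y^\alpha)\ge C^{-1}\varepsilon^{2\beta/(2\beta+1)}.$$

PROOF. Let $n=\lceil\varepsilon^{-1/(2\beta+1)}\rceil\ge8$. By the Varshamov–Gilbert bound [16, Lemma 2.9], there is a set $\Omega_n\subset\{0,1\}^n$ with at least $2^{n/8}$ points, at mutual Hamming distances at least $n/8$. Take a smooth $\psi$ supported in $(0,1)$ with $\int\psi^2=1$. With $\mathbf e_1$ denoting the first basis vector, associate with $\omega\in\Omega_n$ the parameter

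$$\bar x=0,\qquad b\equiv\mathbf e_1,\qquad h_\omega(x)=an^{-\beta}\sum_{k=0}^{n-1}\omega_k\,\psi(nx_1/T-k)\,\mathbf e_1 .$$

It lies in $\Theta_\beta$ if $a>0$ is small. For $\omega\neq\omega'$,

$$\|\dot y^\omega-\dot y^{\omega'}\|\ge4\delta,\qquad\text{where }4\delta=an^{-\beta}\sqrt{T/8}.$$

By Girsanov's theorem and data processing, the relative entropy of the law of $Y$ under $\omega$ with respect to $Q_\varepsilon$ is at most $T\|h_\omega\|_\infty^2/(2\varepsilon)\le Ca^2n$.

For $\theta\in\Theta_\beta$ let $\mathcal L(\theta)=\{\omega\in\Omega_n:I_\theta(y^\omega)\le\delta^2/2\}$, and choose a minimizer $\xi^\omega$ for each $\omega$ in this list. By (5.2), these paths lie in an $H^1$ ball of radius $C\delta$. For distinct $\omega,\omega'$ in the list,

$$2\delta\le\|h_\theta(\xi^\omega)-h_\theta(\xi^{\omega'})\|\le C\|\xi^\omega-\xi^{\omega'}\|^\nu .$$

A subset of the unit ball of $H^1([0,T];\mathbf R^m)$ that is $\eta$-separated in $L^2$ has at most $e^{C/\eta}$ points [2]. For fixed $a$ we conclude that, uniformly in $\theta$,

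$$\log|\mathcal L(\theta)|\le C\delta^{1-1/\nu}=O(n^{1-\nu})=o(n).$$

Draw $\omega$ uniformly from $\Omega_n$, and let $p$ be the probability that $\omega\in\mathcal L(\tilde\theta)$. If $Y$ were instead drawn from $Q_\varepsilon$ independently of $\omega$, this probability would be some $q\le2^{-n/8}e^{o(n)}$. Data processing gives $p\log(1/q)\le\log2+Ca^2n$. So $p\le1/2$ if $a$ is a small constant and $n$ is large. The average risk is then at least $\delta^2/4$. □

## References

[1] L. BIRGÉ and P. MASSART, Rates of convergence for minimum contrast estimators, *Probability Theory and Related Fields* **97** 113–150 (1993).

[2] M.S. BIRMAN and M.Z. SOLOMJAK, Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$, *Mathematics of the USSR–Sbornik* **2** 295–317 (1967).

[3] J.M.C. CLARK and D. CRISAN, On a robust version of the integral representation formula of nonlinear filtering, *Probability Theory and Related Fields* **133** 43–56 (2005).

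[4] D. CRISAN, C. LITTERER and T. LYONS, Kusuoka–Stroock gradient bounds for the solution of the filtering equation, arXiv:1311.0480.

[5] A. DEMBO and O. ZEITOUNI, *Large Deviations Techniques and Applications*, 2nd edition, Springer (1998).

[6] O. HIJAB, Asymptotic Bayesian estimation of a first order equation with small diffusion, *Annals of Probability* **12** 890–902 (1984).

[7] M.R. JAMES and J.S. BARAS, Nonlinear filtering and large deviations: a PDE-control theoretic approach, *Stochastics* **23** 391–412 (1988).

[8] M.R. JAMES and F. LE GLAND, Consistent parameter estimation for partially observed diffusions with small noise, INRIA Report 1223 (1990); *Applied Mathematics and Optimization* **32** 47–72 (1995). Citations refer to the report.

[9] Yu.A. KUTOYANTS, *Identification of Dynamical Systems with Small Noise*, Kluwer (1994).

[10] Yu.A. KUTOYANTS and L. ZHOU, On parameter estimation of the hidden Gaussian process in perturbed SDE, arXiv:1904.09750.

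[11] F. LE GLAND and B. WANG, Asymptotic normality in partially observed diffusions with small noise: application to FDI, in *Stochastic Theory and Control*, Springer (2002).

[12] S. LOTOTSKY, R. MIKULEVICIUS and B.L. ROZOVSKII, Nonlinear filtering revisited: a spectral approach, *SIAM Journal on Control and Optimization* **35** 435–461 (1997).

[13] R.E. MORTENSEN, Maximum-likelihood recursive nonlinear filtering, *Journal of Optimization Theory and Applications* **2** 386–394 (1968).

[14] D. OCONE, Multiple integral expansions for nonlinear filtering, *Stochastics* **10** 1–30 (1983).

[15] A.S. REDDY, A. BUDHIRAJA and A. APTE, Some large deviations asymptotics in small noise filtering problems, arXiv:2106.05512.

[16] A.B. TSYBAKOV, *Introduction to Nonparametric Estimation*, Springer (2009).

[17] S. VAN DE GEER, *Empirical Processes in M-Estimation*, Cambridge University Press (2000).

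## A Appendix

We prove the domination estimate, an oscillation bound, and Lemmas 2.1 and 2.2.

**Lemma A.1** *Let $H>0$ and $\kappa=36m^2d^2H^2/\varepsilon$. There is a $\mathcal Y_T$-measurable $\Gamma\ge1$ with $\|\Gamma\|_{L^2(Q_\varepsilon)}\le2e^{\kappa T}$ such that, for every $\mu$ and every Borel $h$ with $\|h\|_\infty\le H$,*

$$L(\mu,(0,h))\le\Gamma\quad\text{a.s.}$$

PROOF. Under $P_\mu^\dagger$, $B=Y/\sqrt\varepsilon$ is a standard Wiener process independent of $X$. Let $p_s$ be the density of $N(0,\varepsilon sI_m)$, and let $P_s$ be convolution with $p_s$. Iterate the equation $dZ=\varepsilon^{-1/2}Zh^*(X)\,dB$ and condition on $B$. Since $h$ is bounded, we obtain the $L^2$-convergent expansion

$$L(\mu,(0,h))=1+\sum_{k\ge1}\varepsilon^{-k/2}\sum_{i\in\{1,\dots,d\}^k}\mathcal I_i(F_i),$$

where

$$\mathcal I_i(F)=\int_{0<t_1<\dots<t_k<T}F(t)\,dB^{i_1}_{t_1}\cdots dB_{t_k}^{i_k},\qquad F_i(t)=\mu P_{s_1}h_{i_1}P_{s_2}h_{i_2}\cdots P_{s_k}h_{i_k}.$$

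Here $s_j=t_j-t_{j-1}$ with $t_0=0$, and each operator acts on everything to its right.

We have

$$\int|\partial_up_u(x)|\,dx=\frac1{2u}\int\Big|\frac{|x|^2}{\varepsilon u}-m\Big|\,p_u(x)\,dx\le\frac mu .$$

Let $A_u$ be convolution with $-\partial_u(e^{-\kappa u}p_u)$. Its norm on bounded Borel functions is at most $a(u)=e^{-\kappa u}(\kappa+m/u)$. Moreover

$$P_s=e^{\kappa s}\int_0^\infty1_{\{s<u\}}A_u\,du,\qquad\int_0^\infty a(u)\sqrt u\,du=\frac{\sqrt\pi\,(m+\frac12)}{\sqrt\kappa}\le\frac{3m}{\sqrt\kappa}.\tag{A.1}$$

Substituting for each $P_{s_j}$ gives $F_i(t)=\int_{(0,\infty)^k}G_i(u)\psi_u(t)\,du$, where

$$G_i(u)=\mu A_{u_1}h_{i_1}\cdots A_{u_k}h_{i_k},\qquad\psi_u(t)=e^{\kappa t_k}\prod_{j=1}^k1_{\{s_j<u_j\}} .$$

The factor $G_i(u)$ does not depend on $t$, and $|G_i(u)|\le H^k\prod_ja(u_j)$. The factor $\psi_u$ does not depend on $(\mu,h)$. By the Itô isometry,

$$\|\mathcal I_i(\psi_u)\|_{L^2(Q_\varepsilon)}\le e^{\kappa T}\prod_j\sqrt{u_j}.$$

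The map $u\mapsto\mathcal I_i(\psi_u)$ is continuous in $L^2$, so we can fix a jointly measurable version. By (A.1), the integral representing $F_i$ converges absolutely in the $L^2$ norm of the simplex. Hence $\mathcal I_i(F_i)=\int G_i(u)\,\mathcal I_i(\psi_u)\,du$ a.s. The likelihood is therefore a.s. bounded by

$$\Gamma=1+\sum_{k\ge1}\Big(\frac H{\sqrt\varepsilon}\Big)^k\sum_i\int|\mathcal I_i(\psi_u)|\prod_ja(u_j)\,du,$$

which does not depend on $(\mu,h)$. Minkowski's inequality and (A.1) give

$$\|\Gamma\|_{L^2(Q_\varepsilon)}\le1+e^{\kappa T}\sum_{k\ge1}\Big(\frac{3mdH}{\sqrt{\varepsilon\kappa}}\Big)^k=1+e^{\kappa T}.\qquad\square$$

**Lemma A.2** *Let $X_0\sim N(\bar x,\varepsilon I_m)$, and let $U$ be a Wiener process with covariance $\varepsilon I$. With $O_j$ as in Section 5, there is a random variable $\rho\ge0$ such that $\mathbf Ee^{\rho^2/\varepsilon}\le C$, $|X_0-\bar x|\le2\rho$, and*

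$$O_j(U)\le C2^{-j}\big(\sqrt{\varepsilon2^j}+\rho\big)\qquad\text{for all }j\ge0 .$$

*The constant depends only on $T$ and the dimensions.*

PROOF. By scaling, $\Sigma_j=4^jO_j(U)^2/(\varepsilon T^2)$ is a sum of $2^j$ independent copies of $\Sigma_0$, the squared oscillation of a standard Wiener process on $[0,1]$. Choose $a>0$ with $\mathbf Ee^{a\Sigma_0}\le e$, and let $\zeta=\sup_j(a\Sigma_j-2^{j+1})^+$. Then $\mathbf Ee^\zeta\le1+\sum_{j\ge0}e^{-2^j}\le2$. Take $\rho^2=\max(\varepsilon\zeta,|X_0-\bar x|^2/4)$. □

PROOF OF LEMMA 2.1. Take $\Gamma$ from Lemma A.1 with $H=4K$, and set

$$\Lambda^\varepsilon=1+10TK^2+\varepsilon\log\Gamma .$$

For $\|c\|_\infty\le K$ we have

$$Z(c)^2=Z(2c)\,e^{\|c(X)\|^2/\varepsilon}\le Z(2c)\,e^{TK^2/\varepsilon}.\tag{A.2}$$

By the Cauchy–Schwarz inequality, the mean of $\Gamma$ under $P_{\mu,c}$ is at most $2e^{\kappa T+TK^2/(2\varepsilon)}$. Since $\varepsilon\kappa$ is constant, the mean of $e^{\Lambda^\varepsilon/\varepsilon}$ is at most $e^{C_0/\varepsilon}$ for a suitable $C_0$. Markov's inequality gives (i).

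Write $\phi(c)=\varepsilon\log L(\mu,c)$. For $0\le s\le1$,

$$Z((1-s)c+sc')=Z(c)^{1-s}Z(c')^s\exp\Big\{\frac{s(1-s)}{2\varepsilon}\|(c-c')(X)\|^2\Big\}.$$

The conditional Hölder inequality then gives, a.s.,

$$\phi((1-s)c+sc')\le(1-s)\phi(c)+s\phi(c')+\tfrac12s(1-s)T\|c-c'\|_\infty^2.\tag{A.3}$$

We use (A.3) three times. First, $c$ is the midpoint of $(2b,0)$ and $(0,2h)$, and $\phi((2b,0))=0$. By Lemma A.1,

$$\phi(c)\le A:=\tfrac12\varepsilon\log\Gamma+2TK^2\qquad\text{if }\|c\|_\infty\le2K .$$

Second, $0$ is the midpoint of $c$ and $-c$, and $\phi(0)=0$. Hence $\phi(c)\ge-A-TK^2$ if $\|c\|_\infty\le K$. These two bounds and (A.2) prove (ii).

Third, let $c,c'$ be bounded by $K$, with $\delta=\|c-c'\|_\infty>0$. Put $c''=c'+K(c'-c)/\delta$ and $s=\delta/(\delta+K)$. Then $c'=(1-s)c+sc''$, $\|c''\|_\infty\le2K$, $\|c''-c\|_\infty\le3K$ and $s\le\delta$. Therefore

$$\phi(c')-\phi(c)\le s\big(2A+TK^2+\tfrac92TK^2\big)\le\delta\Lambda^\varepsilon .$$

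Exchanging $c$ and $c'$ gives (iii). □

PROOF OF LEMMA 2.2. Let $B_R$ be the closed ball of radius $R$ about the origin. Integrating over the unit cube gives $N_\theta\ge e^{-C/\varepsilon}$. By (H2) it follows that $\mu_\theta(B_R^c)\le e^{(C-a_1R/2)/\varepsilon}$, with $C$ independent of $\theta$, $R$ and $\varepsilon\le1$. Thus

$$\pi:=\sup_\theta P^\dagger_{\mu_\theta}(\|X\|_\infty>R)\le e^{(C-a_1R/4)/\varepsilon}+2m\,e^{-R^2/(8mT\varepsilon)} .$$

Given $\lambda$ and $0<\eta\le1/2$, choose $R$ so that $e^{2\lambda/\varepsilon}\sqrt\pi\le\eta$ for all $\varepsilon\le1$. In particular $\mu_\theta(B_R)\ge1-\eta^2\ge e^{-\eta}$. Choose $\gamma$ so that $\operatorname{dist}(\theta,\theta')<\gamma$ implies $|c_\theta-c_{\theta'}|\le\eta$ and $|S_\theta-S_{\theta'}|\le\eta$ on $B_R$. For such a pair, $N_{\theta'}\le e^{2\eta/\varepsilon}N_\theta$, and hence $\mu_\theta\le e^{3\eta/\varepsilon}\mu_{\theta'}$ on $B_R$.

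Let $c$ equal $c_\theta$ on $B_R$ and $c_{\theta'}$ elsewhere. Then $\|c-c_{\theta'}\|_\infty\le\eta$, and $Z(c)=Z(c_\theta)$ a.s. on $\{\|X\|_\infty\le R\}$. Split the conditional expectation defining $L(\theta)$ according to this event, and use the Cauchy–Schwarz inequality on its complement. By Lemma 2.1(ii) and (iii), a.s. on $\{\Lambda^\varepsilon\le\lambda\}$,

$$L(\theta)\le e^{3\eta/\varepsilon}L(\mu_{\theta'},c)+e^{\lambda/\varepsilon}\sqrt\pi\le\big(e^{(3+\lambda)\eta/\varepsilon}+\eta\big)L(\theta')\le e^{(4+\lambda)\eta/\varepsilon}L(\theta').$$

By symmetry, $|\ell^\varepsilon(\theta)-\ell^\varepsilon(\theta')|\le(4+\lambda)\eta$ a.s. on that event.

Outside one null set, $\Lambda^\varepsilon$ is finite and this estimate holds for all rational $\lambda,\eta$ and all pairs from a countable dense subset of $\Theta$. There $\ell^\varepsilon$ is uniformly continuous on the dense subset, and we extend it to $\Theta$ by continuity. On the null set we put $\ell^\varepsilon=0$. For any fixed $\theta$, the same estimate applied to pairs $(\theta,\theta_n)$, with $\theta_n\to\theta$ in the dense subset, shows that the extension agrees a.s. with the original variable. The extension is thus a version, and it inherits the stated modulus of continuity. □
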